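# Everywhere Balanced Minimum Energy Data Gathering and Aggregation: Scheduling Aggregation Trees with Polylogarithmic Lag

Claude

*Autonomous unpublished manuscript*

Linear programming determines how often each link of a wireless sensor network should be used for data gathering with in–network aggregation. It does not determine when. The order of the aggregation trees matters if the number of rounds is unknown, or if the sensors harvest their energy and can store only a little of it.

We prove that every convex combination of aggregation trees (spanning arborescences) on n nodes can be followed forever with lag $O(\log^8 n)$. That is, there is an infinite sequence of trees in which, at all times, the number of uses of every link is within $O(\log^8 n)$ of its prescribed share.

As a result, for fixed link costs, a single everywhere sparse schedule nearly solves the minimum maximum energy problem in every window of T consecutive rounds, for all T at once. In each window a sensor v exceeds the fractional optimum by at most $O(\log^8 n)\beta_v$. Here $\beta_v$ is the cost of sending one packet on its most expensive selected link and receiving one on each selected incoming link. Also, if constant harvesting rates can sustain perpetual aggregation with any finite energy stores, then stores of size $O(\log^8 n)\beta_v$ suffice, with no loss of rate. A factor $\Omega(\log n)$ is necessary in all three statements.

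Categories and Subject Descriptors: C.2.1 [**Computer-Communication Networks**]: Network Architecture and Design; G.2.2 [**Discrete Mathematics**]: Graph Theory.

General Terms: Algorithms, Theory.

Additional Key Words and Phrases: arborescences, discrepancy, energy harvesting, in-network aggregation, perpetual scheduling.

## 1. INTRODUCTION

In each round of data gathering with in–network aggregation, every sensor merges the packets of its children with its own reading and forwards one packet to its parent. The links used in a round form an *aggregation tree* directed towards the base station. A fixed tree may drain a few sensors much faster than the rest, so energy–efficient solutions rotate among many trees.

Kalpakis et al. [2003] reduced the choice of these trees to a network design problem. Kalpakis [2010] studied the version, called M²EDA, that minimizes the maximum energy spent by a sensor in T rounds. He showed that it has optimal fractional solutions that are *everywhere sparse*, with at most $4|X|$ links inside any set X of nodes, and he rounded them within a factor $1+4n/T$. Other rounding methods for a fixed horizon come from degree–bounded network design [Bansal et al. 2009; Nutov and Segal 2012].

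These results bound only the total at the end of the T rounds. A sensor may spend its whole allowance early, so the solution can be poor if the task ends sooner than planned. A sensor that harvests energy may need a store that grows with T. We therefore ask how closely a sequence of trees can follow a fractional solution *at all times*. We call the largest deviation the *lag* of the sequence.

For choosing one item per round, this is the chairman assignment problem, and lag below 1 is possible [Tijdeman 1980]. Applying that result to the $O(n)$ trees in a decomposition of a sparse solution gives lag $O(n)$. No method that ignores the structure of the trees can guarantee lag below order $\sqrt n$, as 0/1 simplices built from Hadamard matrices show. Mendoza-Cadena et al. [2026] obtained deviation below 1 on every element for the independent sets of one matroid, and hence for undirected spanning trees. Their proof uses a second matroid to express the constraints over time. Aggregation trees are already the common bases of two matroids, so that proof does not apply to them. In the harvesting literature, storage is commonly traded against performance. For example, Huang and Neely [2013] use stores of size $O(1/\varepsilon)$ to come within $O(\varepsilon)$ of the optimal utility, in a stochastic model without aggregation.

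This paper makes the following contributions.

—We prove that every convex combination of aggregation trees, in any directed network with n nodes, has an infinite schedule with lag $O(\log^8 n)$ (Theorem 5.2). The bound is independent of the horizon and of how small the link frequencies are. We know of no earlier bound for aggregation trees that is subpolynomial in n.

—We show that, for rational input and after preprocessing in expected polynomial time, the tree of round t can be computed in time polynomial in the input size and $\log t$.

—We obtain one everywhere sparse schedule that is optimal for M²EDA in every time window, up to $O(\log^8 n)$ times each sensor's peak consumption per round on the selected links (Theorem 6.1). For constant harvesting rates, stores of this size sustain every rate that any finite stores can sustain (Theorem 6.2).

—We deduce from a theorem of Schmidt [1972] that these bounds cannot be $o(\log n)$ (Theorem 7.1).

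An integral flow can be split into two halves that share every link almost evenly, and repeated splitting gives a schedule. For aggregation trees both halves would have to satisfy exponentially many cut constraints, and we know of no such splitting theorem. Instead, we sample the trees of half of the rounds and repair the error by slightly changing the fractional solutions of the other half. The main step, Lemma 3.3, shows that all but a polylogarithmic part of the error can be repaired without violating any cut constraint, however nearly tight. It uses the cut approximators of Räcke [2008] and a way of matching the edges of two trees due to Fleischmann et al. [2026].

Section 2 contains preliminaries. Section 3 analyzes the sampling error. Sections 4 and 5 construct finite and infinite schedules. Section 6 gives the applications, section 7 gives the lower bounds, and section 8 concludes. An auxiliary result on circulations is proved in Appendix A.

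## 2. PRELIMINARIES

### 2.1 Definitions and notation

The network is a directed graph $G=(V,E)$ with $n\ge4$ nodes and m edges, without loops or repeated edges. One node b is the base station and the others are sensors. No edge leaves b, and every sensor can reach b. Let $\delta^{\mathrm o}(S)$ be the set of edges leaving a node set S, and $E[S]$ the set of edges with both ends in S. We identify a set of edges with its characteristic vector, and write $x(F)=\sum_{e\in F}x_e$. Logarithms are to base 2, and all implied constants are absolute.

An *aggregation tree*, or simply a *tree*, is a spanning tree with all edges directed towards b. Let P be the convex hull of the trees. The *slack* of a nonempty set $S\subseteq V$ under a vector x is
$$\sigma_x(S)=|S|-1-x(E[S]).$$
For a tree A, the forest that A induces on S has $\sigma_A(S)+1$ components. Paths and components in a tree are taken without regard to edge directions.

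For an undirected graph with capacities u, we write $u(\partial F)$ for the total capacity between a node set F and its complement.

### 2.2 Energy, schedules, and lag

Sending a packet along an edge e costs its tail $\tau_e\ge0$, and receiving a packet costs a sensor v the amount $r_v\ge0$. The energy of v under a vector x is
$$\mu_v(x)=\sum_{e\text{ leaves }v}\tau_ex_e+r_v\sum_{e\text{ enters }v}x_e .$$
Let $\mu^*=\min_{x\in P}\max_v\mu_v(x)$, where v ranges over the sensors. The fractional optimum of M²EDA for T rounds is $T\mu^*$.

Order the edges leaving each sensor by non–increasing cost. An *initial set* consists of the first j edges leaving one sensor, for some j. For $w\in\mathbb R^E$ let
$$\|w\|=\max\{|w(J)| : J\text{ is an initial set}\}.$$
Then $|w_e|\le2\|w\|$ for every edge, and $\|x-y\|\le1$ for all $x,y\in P$.

A *schedule* is a finite or infinite sequence of trees $A_1,A_2,\dots$. Its *lag* with respect to $x\in P$ is
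$$\sup_t\Big\|\sum_{s\le t}A_s-tx\Big\| .$$

Given a subgraph H of G, let $d_v$ be the in–degree of v in H, and define the *peak consumption*
$$\beta_v=\max\{\tau_e : e\in H\text{ leaves }v\}+r_vd_v .$$
If w is supported on H, summation by parts over the edges leaving v gives
$$|\mu_v(w)|\le2\beta_v\|w\|. \tag{1}$$

### 2.3 Results that we use

THEOREM 2.1 [Edmonds 1967; 1973]. *The polytope P consists of the vectors $x\ge0$ with $x(\delta^{\mathrm o}(v))=1$ for every sensor v and $\sigma_x(S)\ge0$ for every nonempty S. For each positive integer k, every integral vector in kP is a sum of k trees. A vector $c\ge0$ dominates a point of P iff $c(\delta^{\mathrm o}(S))\ge1$ for every nonempty set S of sensors.*

A rational point of P can be written in polynomial time as a convex combination of at most $m+1\le n^2$ trees [Grötschel et al. 1988]. An integral vector in 2P can be split into two trees in polynomial time [Lovász 1976].

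THEOREM 2.2 [Kalpakis 2010, Theorem 4.7 and Lemma 7.1]. *Consider the linear program that minimizes $\max_v\mu_v(c)$ over $c\ge0$ with $c(\delta^{\mathrm o}(S))\ge1$ for every nonempty set S of sensors. The support of each basic feasible solution has at most $4|X|$ edges inside every node set X.*

THEOREM 2.3 [Räcke 2008]. *There is a constant $c_0\ge1$ with the following property. Every undirected graph with $N\ge2$ nodes and capacities $u\ge0$ has a family $\mathcal F$ of at most $N^{c_0}$ node sets such that, with $\alpha=c_0\log N$, every vector d of sum zero satisfying*
$$|d(F)|\le u(\partial F)/\alpha\qquad\text{for all }F\in\mathcal F$$
*is the vector of net outflows of a flow that respects u.*

Räcke states this result for a convex combination of polynomially many decomposition trees, and $\mathcal F$ is the family of their clusters. For a disconnected graph, apply it to each component and include the components in $\mathcal F$.

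## 3. SAMPLING ERRORS CAN ALMOST BE UNDONE

We need a measure of how far a point $x\in P$ can move in a given direction. For $z\in\mathbb R^E$, let $\|z\|_x$ be the least $\gamma\ge0$ such that
$$z(\delta^{\mathrm o}(v))=0,\qquad |z_e|\le\gamma x_e,\qquad |z(E[S])|\le\gamma\,\sigma_x(S)$$
for all sensors v, edges e, and nonempty sets S. It is infinite if no such γ exists. This quantity is homogeneous and satisfies the triangle inequality. By Theorem 2.1,
$$\|y-x\|_x\le1\quad\Longrightarrow\quad y\in P,\quad y\le2x,\quad \sigma_y\le2\sigma_x. \tag{2}$$

### 3.1 Exchanges between two trees

The charging scheme and the centroid network in the next lemma come from Fleischmann et al. [2026, section 4]. We include a proof of the form that we need.

LEMMA 3.1. *For any trees A and A′ there is a bijection $\pi:A'\to A$ such that $\pi(e)$ lies on the path of A between the ends of e and, for every nonempty $S\subseteq V$,*
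$$\big|\{e\in A'\cap E[S] : \pi(e)\notin E[S]\}\big|\le2(1+\log n)\,\sigma_A(S).$$

PROOF. Decompose A recursively into *pieces*. The first piece is A. In a piece Q with at least two nodes, choose a centroid $c(Q)$, a node whose removal leaves components with at most half of the nodes of Q. These components are also pieces. Each node lies in at most $\log n$ pieces with two or more nodes. For $e\in A'$, let $Q(e)$ be the smallest piece containing both ends of e. Its centroid lies on the path of A between these ends.

Build a flow network with a source, a sink, a node for each $e\in A'$, a separate node for each $a\in A$, and a node $(Q,v)$ for each piece Q with at least two nodes and each $v\in Q$. The arcs are as follows.

—Unit arcs lead from the source to each $e\in A'$, and from each $a\in A$ to the sink.

—Infinite arcs lead from $e=uv\in A'$ to $(Q(e),u)$ and to $(Q(e),v)$.

—Let $v\in Q-c(Q)$, and let v′ follow v on the path to $c(Q)$. An infinite arc leads from $(Q,v)$ to the edge of A joining v and v′. A unit *walking arc* leads from $(Q,v)$ to $(Q,v')$.

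Consider a cut of finite capacity. Let $X\subseteq A'$ and $Y\subseteq A$ be the edges on its source side, and let Z be the set of walking arcs that it cuts. Its capacity is $n-1-|X|+|Y|+|Z|$.

Form a graph on V from Y by adding, for each arc of Z with tail $(Q,v)$, an edge joining v to $c(Q)$. If $(Q,v)$ is on the source side, then this graph connects v to $c(Q)$, by induction on their distance in A. Hence it connects the two ends of every edge of X. Since X is a forest, $|X|\le|Y|+|Z|$. Every cut therefore has capacity at least $n-1$, and an integral maximum flow defines a bijection π.

The unit of flow from e traces a part of the path of A between the ends of e. This part starts at an end of e and finishes with the edge $\pi(e)$. Suppose that $e\in E[S]$ and $\pi(e)\notin E[S]$, and charge e to the first edge on which this part leaves S. An edge of A is charged at most $\log n$ times through walking arcs, and at most once as $\pi(e)$.

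Each charged edge has exactly one end in S and lies in the smallest subtree of A containing S. In that subtree, contract each of the $\sigma_A(S)+1$ components induced on S. All other nodes have degree at least two, so the degrees of the contracted nodes sum to at most $2\sigma_A(S)$. This bounds the number of charged edges. ■

Averaging these bijections gives an undirected graph whose *nodes are the edges of G*. Put $\lambda=4\lceil1+\log n\rceil$.

LEMMA 3.2. *Let A be a random tree with mean y. There are capacities $p\ge0$ on the unordered pairs of elements of E such that*

(a) *$p(\partial\{e\})\le2y_e$ for every $e\in E$;*

(b) *$p(\partial E[S])\le\lambda\,\sigma_y(S)$ for every nonempty $S\subseteq V$;*

(c) *$\mathbb E\,|A(F)-y(F)|\le p(\partial F)$ for every $F\subseteq E$.*

PROOF. Let A′ be an independent copy of A, and take π from Lemma 3.1. Give each pair of distinct edges a capacity equal to the expected number of $e\in A'$ for which it equals $\{e,\pi(e)\}$.

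For $F\subseteq E$, let $N^+$ count the $e\in A'$ with $e\in F$ and $\pi(e)\notin F$. Let $N^-$ count those with $e\notin F$ and $\pi(e)\in F$. Then
$$p(\partial F)=\mathbb E[N^++N^-],\qquad N^+-N^-=A'(F)-A(F).$$
Part (a) follows from $N^+\le A'(F)$ and $N^-\le A(F)$. Since $\mathbb EN^+=\mathbb EN^-$, part (b) follows from Lemma 3.1 and $\mathbb E\sigma_A(S)=\sigma_y(S)$. Jensen's inequality gives $\mathbb E|A(F)-y(F)|\le\mathbb E|A(F)-A'(F)|$, which proves (c). ■

### 3.2 Splitting the error of independent trees

The error of k independent trees can be of order $\sqrt k$ on an edge. We show that it is the sum of a part that fits into the slack of k rounds and a part whose size does not depend on k. No independence is assumed among the edges of a single tree.

LEMMA 3.3. *Let $x\in P$, and let $A_1,\dots,A_k$ be independent random trees whose means $y_i$ satisfy $\|y_i-x\|_x\le1$. Let $0<\eta\le1$ and $0<q<1$. With probability at least $1-q$, the vector $\Delta=\sum_i(A_i-y_i)$ can be written as $z+w$ with*
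$$\|z\|_x\le\eta k,\qquad \|w\|\le D=O\big(\eta^{-1}\log^3n\,\log(n/q)\big).$$

PROOF. Let $p_i$ be the capacities of Lemma 3.2 for $A_i$, and let $p=\sum_ip_i$. Set
$$\varepsilon=\frac{\eta}{2\lambda},\qquad \alpha=c_0\log m,\qquad \Lambda=\ln\frac{2m^{c_0}}q,\qquad D=\frac{\alpha^2\Lambda}{\varepsilon}.$$

Define an undirected graph on the node set E with two kinds of connections. The *exchange connections* have capacities εp. The *chain connections* have capacity D and join consecutive edges in the order of each sensor. Let $\nu(F)$ be the number of chain connections with exactly one end in F. The capacity of the cut F is then
$$\varepsilon\,p(\partial F)+D\,\nu(F).$$
Let $\mathcal F$ be the family of Theorem 2.3 for this graph. It depends on the distributions of the trees but not on their outcomes.

Fix $F\in\mathcal F$, and put $\nu=\nu(F)$ and $X_i=A_i(F)-y_i(F)$. A sensor contributes nothing to $X_i$ if F contains all or none of its outgoing edges. There are at most ν other sensors, and each contributes at most 1 in absolute value. Hence $|X_i|\le\nu$. In particular, $\Delta(F)=0$ if $\nu=0$.

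Suppose that $\nu>0$. By Lemma 3.2(c), $\mathbb EX_i^2\le\nu\,p_i(\partial F)$. Put $\theta=\varepsilon/\alpha\le1$. Since $\mathbb EX_i=0$ and $e^s\le1+s+s^2$ for $|s|\le1$, independence gives
$$\mathbb E\exp\big(\pm\theta\Delta(F)/\nu\big)\le\exp\big(\theta^2p(\partial F)/\nu\big).$$
By Markov's inequality, except with probability $2e^{-\Lambda}$,
$$|\Delta(F)|\le\theta\,p(\partial F)+\frac{\nu\Lambda}\theta=\frac{\varepsilon\,p(\partial F)+D\nu}{\alpha}.$$
With probability at least $1-q$ this holds for all $F\in\mathcal F$. Theorem 2.3 then gives a flow with net outflows Δ that respects the capacities.

Let z and w be the net outflows along the exchange connections and the chain connections, respectively. The chain of a sensor v stays inside $\delta^{\mathrm o}(v)$, so $w(\delta^{\mathrm o}(v))=0$. Since $\Delta(\delta^{\mathrm o}(v))=0$, also $z(\delta^{\mathrm o}(v))=0$. At most one chain connection leaves an initial set, so $\|w\|\le D$.

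Finally, $|z(F)|\le\varepsilon p(\partial F)$ for every $F\subseteq E$. Lemma 3.2(a), (b) and (2) give
$$|z_e|\le4\varepsilon kx_e\le\eta kx_e,\qquad |z(E[S])|\le2\varepsilon\lambda k\,\sigma_x(S)=\eta k\,\sigma_x(S).$$
Thus $\|z\|_x\le\eta k$. ■

## 4. FINITE SCHEDULES WITH SMALL LAG

We start with the fractional point x in every round. In each phase we sample trees for every second round that is still fractional, and use the remaining fractional rounds to undo the error at all time scales.

THEOREM 4.1. *Let $x\in P$ and $T=2^L$ with $L\ge1$. There is a schedule $A_1,\dots,A_T$ with lag*
$$O\big(L^4\log^3n\,\log(nT)\big)$$
*with respect to x, such that $\|A_t-x\|_x<\infty$ for all t. For rational x it can be found in expected time polynomial in T and the input size.*

PROOF. Put $\eta=1/(2L^2)$ and $q=1/(2T)$, and take D from Lemma 3.3. We maintain points $y_1,\dots,y_T\in P$, initially all equal to x, through phases $g=0,\dots,L-1$. Before phase g, the rounds divisible by $2^g$ are *open*, and all other rounds hold trees. We keep the invariant
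$$\|y_t-x\|_x\le g/L\qquad\text{for every open round }t. \tag{3}$$

*Sampling.* In phase g, let $k=T/2^{g+1}$, and list the open rounds as
$$s_1<t_1<s_2<t_2<\dots<s_k<t_k .$$
Independently for each i, draw a tree $A_{s_i}$ with mean $y_{s_i}$, and let $\xi_i=A_{s_i}-y_{s_i}$.

The index set $\{1,\dots,k\}$ has fewer than T dyadic intervals, of at most L different lengths. By Lemma 3.3, with probability at least 1/2 every dyadic interval I has a splitting
$$\sum_{i\in I}\xi_i=z_I+w_I,\qquad \|z_I\|_x\le\eta|I|,\qquad \|w_I\|\le D.$$
Fix such an outcome.

*Correction.* If I has halves I′ and I″, put
$$\hat z_I=z_I-z_{I'}-z_{I''},\qquad \hat w_I=w_I-w_{I'}-w_{I''}.$$
For a singleton I, put $\hat z_I=z_I$ and $\hat w_I=w_I$. Then $\hat z_I+\hat w_I$ equals $\xi_i$ if $I=\{i\}$, and equals zero otherwise. Moreover, $\|\hat z_I\|_x\le2\eta|I|$ and $\|\hat w_I\|\le3D$. Define
$$u_i=\sum_{I\ni i}\frac{\hat z_I}{|I|}.$$
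Replace $y_{s_i}$ by $A_{s_i}$, and replace $y_{t_i}$ by $y_{t_i}-u_i$. Since $\|u_i\|_x\le2\eta L=1/L$, the invariant (3) holds with $g+1$ in place of g. By (2), all points remain in P.

*The change in the partial sums.* We have $\xi_i-u_i=\sum_{I\ni i}\hat w_I/|I|$, and therefore
$$\sum_{i\le j}(\xi_i-u_i)=\sum_I\frac{|I\cap\{1,\dots,j\}|}{|I|}\,\hat w_I. \tag{4}$$
The terms with $I\subseteq\{1,\dots,j\}$ telescope to the sum of $w_I$ over the maximal such intervals, of which there are at most L. At most L other intervals have a nonzero coefficient. The norm of (4) is thus at most $4LD$.

The phase changes each partial sum $\sum_{s\le t}y_s$ by a vector of the form (4), possibly plus one vector $\xi_{j+1}$. This change has norm at most $4LD+1$.

After the last phase only round T is open, and we replace $y_T$ by any tree with positive coefficient in a decomposition of it. The lag is at most $L(4LD+1)+1$, which is the stated bound.

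By (2), every tree was drawn from a decomposition of a point y with $y\le2x$ and $\sigma_y\le2\sigma_x$. It therefore avoids the edges with $x_e=0$, and has zero slack on the sets with $\sigma_x(S)=0$. Hence $\|A_t-x\|_x<\infty$.

*Running time.* We use decompositions with at most $n^2$ trees. The bijections and the splittings are found by maximum flow computations, and a failed phase is repeated. The family $\mathcal F$ is needed only in the analysis.

To keep the numbers short, let $M\ge m^2$ be a common denominator of the current points. In Lemma 3.3, round the exchange capacities down to multiples of $1/M$ and raise the chain capacities to $\lceil D\rceil+1$. No cut with $\nu(F)\ge1$ loses capacity, and $\Delta(F)=0$ for all other cuts. A flow therefore still exists, and its values can be taken to be multiples of $1/M$. So each phase multiplies the common denominator by at most T. ■

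## 5. PERPETUAL SCHEDULES HAVE POLYLOGARITHMIC LAG

Repeating the schedule of Theorem 4.1 would accumulate its final error without bound. We cancel this drift in a small fraction of the rounds, where it is enough to round a circulation. The next lemma uses the *mixing flow* idea described by Fleischmann et al. [2026, Lemma 3.1]: adding one fixed tree turns the solutions of a flow problem into sums of two trees.

LEMMA 5.1. *Let $A_0$ be a tree and $y\in P$. There are edge sets $R_1,R_2,\dots$ such that each $R_s+A_0$ is a sum of two trees and*
$$\Big\|\sum_{s\le t}R_s-ty\Big\|=O(\log^3n)\qquad\text{for all }t.$$

PROOF. Build a digraph with a node o, a node for each $e\in E$, and a separate node $\bar a$ for each $a\in A_0$. For each sensor, with outgoing edges $e_1,\dots,e_d$ in order, add the path
$$o\to e_d\to e_{d-1}\to\dots\to e_1 .$$
Add an arc $e\to\bar a$ whenever a lies on the path of $A_0$ between the ends of e. Add an arc $\bar a\to o$ for each $a\in A_0$. There are $O(n^3)$ arcs.

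Call a 0/1 circulation *full* if it has value 1 on all arcs at o. A full circulation amounts to a set R with one edge leaving each sensor, together with a bijection $\pi:R\to A_0$ that maps each edge into its path in $A_0$. Its value on the arc entering $e_j$ is $R(\{e_1,\dots,e_j\})$.

By Lemma 3.1, every tree arises from a full circulation. Averaging over a decomposition of y gives a circulation f with values in $[0,1]$. It has value 1 on the arcs at o, and value $y(\{e_1,\dots,e_j\})$ on the arc entering $e_j$. Lemma A.2 gives full circulations whose partial sums stay within $O(\log^3n)$ of tf on every arc. Their edge sets $R_s$ satisfy the required bound.

Let R be one of these sets, and let S be nonempty. If $\sigma_{A_0}(S)=0$, then $A_0$ is connected on S. So π maps $R\cap E[S]$ into $A_0\cap E[S]$, and $\sigma_R(S)\ge0$. Otherwise $\sigma_{A_0}(S)\ge1$, while $\sigma_R(S)\ge-1$ because at most one edge of R leaves each node. In both cases $\sigma_R(S)+\sigma_{A_0}(S)\ge0$. By Theorem 2.1, $R+A_0$ lies in 2P and is a sum of two trees. ■

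THEOREM 5.2. *Every $x\in P$ has an infinite schedule with lag $O(\log^8n)$ that uses only edges in the support of x. For rational x, after preprocessing in expected polynomial time, the tree of any round t can be computed in time polynomial in the input size and $\log t$.*

PROOF. Delete all edges outside the support of x. Write x as a convex combination of at most $n^2$ trees, and put $\gamma=1/(4n^2)$. Some tree $A_0$ has coefficient at least 4γ.

*Separating the rare trees.* Set aside the term $\gamma A_0$. Call a tree *rare* if its remaining coefficient is below $\gamma/(2n^2)$. The rare trees have total coefficient at most $\gamma/2$. Let $x'\in P$ be the normalized combination of the other trees. Adding a suitable nonnegative multiple of x′ to the rare terms gives $\frac\gamma2y'$ for some $y'\in P$. Thus
$$x=\gamma A_0+\tfrac\gamma2\,y'+\tfrac\gamma2\,x'+(1-2\gamma)\,x'. \tag{5}$$
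Every tree in the decomposition of x′ has coefficient at least $1/(8n^4)$. Hence every positive coordinate and every positive slack of x′ is at least $1/(8n^4)$.

*The periodic part.* Apply Theorem 4.1 to x′ with a power of two $T=\Theta(n^9)$. The resulting lag is at most some $K=O(\log^8n)$, and we choose the constant in T so that $T\ge128n^8K$. Let $\bar A$ be the average of these T trees.

We have $\|\bar A-x'\|\le K/T$, so $\bar A$ and x′ differ by at most $2n^2K/T$ on any set of edges. Since $\|\bar A-x'\|_{x'}$ is finite, the lower bound on the positive coordinates and slacks gives
$$\|\bar A-x'\|_{x'}\le16n^6K/T\le\gamma/2 .$$
By (2), the point
$$x''=x'-\frac{2(1-2\gamma)}\gamma(\bar A-x')$$
lies in P. With $y=(y'+x'')/2\in P$, equation (5) becomes the exact identity
$$x=\gamma(A_0+y)+(1-2\gamma)\bar A. \tag{6}$$

*The schedule.* Take $R_1,R_2,\dots$ from Lemma 5.1 for $A_0$ and y. Divide time into frames of $1/\gamma=4n^2$ rounds. In the first two rounds of frame s, use two trees whose sum is $R_s+A_0$. In all the remaining rounds, taken in order, run cyclically through the T trees above.

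Compare this schedule with the fractional sequence that has $(A_0+y)/2$ in the first two rounds of each frame and $\bar A$ in the others. By (6), the partial sums of that sequence equal tx at the end of each frame, and they are within 2 of tx inside a frame. The cyclic trees deviate from it by at most 2K in any partial sum, since each complete cycle sums to $T\bar A$. The other trees deviate from it by $O(\log^3n)$. The lag is therefore $O(\log^8n)$.

The preprocessing consists of Theorem 4.1 with $T=\Theta(n^9)$ and the preprocessing of Lemma A.2. The tree of a given round is then either read from the stored cycle, or found by computing one set $R_s$ and splitting $R_s+A_0$ by a fixed deterministic rule. ■

## 6. EVERYWHERE SPARSE SCHEDULES FOR M²EDA AND FOR ENERGY HARVESTING

We first show that one schedule serves all horizons and all starting times.

THEOREM 6.1. *Every network has a subgraph H, with at most $4|X|$ edges inside each node set X, and an infinite schedule in H with the following property. For every T, in any T consecutive rounds, each sensor v spends at most*
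$$T\mu^*+O(\log^8n)\,\beta_v,$$
*where $\beta_v$ is its peak consumption in H.*

PROOF. Let c be an optimal basic solution of the program in Theorem 2.2. By Theorem 2.1, its value is $\mu^*$ and it dominates some $x\in P$. Let H be the support of x. Then H has the stated sparsity, and $\mu_v(x)\le\mu^*$ for all sensors. Use the schedule of Theorem 5.2 for x. The sum of its trees over a window is a difference of two partial sums, so (1) gives the bound. ■

In any T rounds of any schedule, some sensor spends at least $T\mu^*$. The in–degrees in H sum to at most 4n. So, on average over the sensors, the additive term is the energy of $O(\log^8n)$ packets.

Now suppose that sensor v harvests a constant amount $h_v>0$ in every round and has a store of capacity $K_v$, initially full. A round with tree A changes its stored energy from $\ell$ to $\min\{K_v,\ \ell+h_v-\mu_v(A)\}$. An infinite schedule is *sustainable* if the stored energy of every sensor stays nonnegative.

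THEOREM 6.2. *Suppose that some schedule is sustainable with some finite capacities. Then there are an everywhere sparse subgraph H and a schedule in H that is sustainable at the same harvesting rates with capacities $K_v=O(\log^8n)\,\beta_v$, where $\beta_v$ is the peak consumption in H.*

PROOF. Any limit point $x\in P$ of the running averages of a sustainable schedule satisfies $\mu_v(x)\le h_v$ for all v. Divide the costs of each sensor v by $h_v$. The scaled network has $\mu^*\le1$.

Apply Theorem 6.1 to it and return to the original units. In any T consecutive rounds, v spends at most $Th_v+O(\log^8n)\beta_v$. After any round, the amount missing from its store equals its spending minus its harvest since the store was last full. This amount is $O(\log^8n)\beta_v$. ■

## 7. LOGARITHMIC LAG IS NECESSARY

Undirected spanning trees can be scheduled with constant deviation on every edge. Aggregation trees cannot. We use the following form of a theorem of Schmidt [1972]. There is a constant $c>0$ such that, for any points $p_1,\dots,p_k\in[0,1)$, some $t\le k$ and $\theta\in(0,1]$ satisfy
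$$\big|\,|\{s\le t : p_s<\theta\}|-t\theta\,\big|\ge c\log k .$$

THEOREM 7.1. *For every $k\ge2$ there is a network with $n=2k+1$ nodes, no receive costs, transmit costs in $[1,3]$, and $\mu^*=2$, with the following property. Under every infinite schedule, for some $t\le k$, some sensor spends at least $2t+c\log k-1$ in the first t rounds.*

PROOF. The sensors are $v_1,\dots,v_k$ and $u_1,\dots,u_k$. The *forward* edges are $v_jv_{j+1}$ and $u_ju_{j+1}$ for $j<k$, the edges $v_ju_j$ for all j, and $u_kb$. Each sensor other than $v_1$ also has a *backward* edge to $v_1$.

Put $\varphi(u_j)=j/k$ and $\varphi(v_j)=(k-j+1)/k$. A sensor pays $3-\varphi$ for a forward edge and $2-\varphi$ for a backward edge.

In every tree, the path from $v_1$ to b has the form $v_1,\dots,v_i,u_i,\dots,u_k,b$ for some *index* i. For each i there is a tree with this path in which all other sensors send backward. Under the average of these k trees, each sensor sends forward with frequency φ and spends exactly 2.

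Consider a schedule with indices $i_1,i_2,\dots$, and let $N_j(t)=|\{s\le t : i_s\le j\}|$. For $j<k$, sensor $u_j$ sends forward whenever $i_s\le j$, and $v_{j+1}$ sends forward whenever $i_s>j$. In the first t rounds they spend at least
$$2t+\big(N_j(t)-tj/k\big)\qquad\text{and}\qquad 2t-\big(N_j(t)-tj/k\big),$$
respectively. These sum to 4t, so $\mu^*=2$.

Apply Schmidt's theorem to $p_s=(i_s-1)/k$, and put $j=\lceil\theta k\rceil$. The number of points below θ among the first t is $N_j(t)$, and $|t\theta-tj/k|\le1$. Hence $|N_j(t)-tj/k|\ge c\log k-1$. If $j<k$, one of the two sensors above spends the claimed amount. If $j=k$, then $c\log k-1\le0$ and the claim follows from $\mu^*=2$. ■

Here $\beta_v\le3$ for every sensor. By (1), every infinite schedule has lag $\Omega(\log n)$ with respect to an optimal point. With $h_v=2$, cycling through the k trees is sustainable with finite stores, but some store must have size $\Omega(\log n)$. So none of Theorems 5.2, 6.1 and 6.2 holds with a factor $o(\log n)$.

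The term $r_vd_v$ in $\beta_v$ cannot be dropped either. Let a sensor v have two routes to b, one through a single relay and one through a path of d relays. Each relay pays 2 to send along its route, pays nothing to send directly to v or to receive, and harvests 1. Sensor v transmits for free, pays 1 per received packet, and harvests $(d+1)/2$.

Alternating between the routes, with the idle relays sending to v, is sustainable. In any sustainable schedule, v uses each route in $t/2\pm O(1)$ of the first t rounds, where the constant depends on the stores. So each relay of the long route can send forward in only finitely many of the rounds in which v uses the short route. In some round, therefore, v receives d packets, and $K_v\ge(d-1)/2$.

## 8. CONCLUSIONS

Any fractional solution for data gathering with in–network aggregation can be followed forever by aggregation trees with lag $O(\log^8n)$, and lag $\Omega(\log n)$ is sometimes necessary. For fixed costs and constant harvesting rates, the optimal rate is therefore attainable on an everywhere sparse set of links, with stores that hold polylogarithmically many rounds of peak consumption.

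The exponent 8 is not meant to be practical, and the true exponent remains open. Our construction is centralized and does not treat rates that change over time. It also relies on the structure of trees in Lemmas 3.1 and 5.1. We do not know whether polylogarithmic lag is possible for all the crossing supermodular demands considered by Kalpakis [2010], or for the common bases of two arbitrary matroids.

## APPENDIX A. Rounding Circulations over Time

We prove the result on circulations used in Lemma 5.1. It combines the standard method of repeated halving with a cycle basis of low congestion. Such bases were constructed by Freedman and Hastings [2021] and by Knauer [2026], who also argues by duality and rounding. We need a basis that respects a given order of the edges. For this we adapt a girth argument of Awerbuch et al. [2004].

In this appendix m denotes the number of edges or arcs of the graph at hand. In a multigraph with ordered edges, call an edge *closing* if its ends are joined by a path of earlier edges.

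LEMMA A.1. *In a loopless multigraph with at most m ordered edges, $m\ge2$, one can choose for each closing edge a a cycle $C_a$, consisting of a and earlier edges, so that every edge lies in $O(\log^2m)$ of the cycles.*

PROOF. Give the edges any positive lengths with sum 1. For a closing edge a, let $d_a\le1$ be the distance between its ends through earlier edges. We show that $\sum_ad_a=O(\log^2m)$.

Let $g=2\lceil\log(2m)\rceil+2$ and fix $\rho>0$. Call a closing edge a *long* if its own length is at most ρ and $d_a>5g\rho$. Process the long edges in order. When processing a, measure distances in the graph of all earlier edges, regarded as line segments.

Handle the two ends of a in turn. If a *center* lies within distance 2ρ of the end, attach the end to that center. Otherwise make the end a center, attached to itself, and reserve the open ball of radius ρ around it. This ball has total length at least ρ, because the other end of a is at a finite distance greater than ρ. It is disjoint from all balls reserved earlier, because distances only decrease as edges are added. So there are at most $1/\rho$ centers, and also at most 2m.

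Through the attachments, the long edges form a multigraph on the centers. Suppose that it has a cycle with at most g edges, possibly a loop, and let a be the last of them. The other edges and the attachments give $d_a\le5g\rho$, a contradiction.

A multigraph with N nodes and at least 2N edges has a loop or a subgraph of minimum degree at least three. In either case it has a cycle with at most $2\log N+2$ edges. Hence there are fewer than $2/\rho$ long edges. At most $1/\rho$ edges have length greater than ρ. It follows that, for every $s>0$, at most $15g/s$ closing edges have $d_a>s$. Therefore
$$\sum_ad_a\le\int_0^1\min\{m,15g/s\}\,ds=O(\log^2m).$$

By linear programming duality, we can route one unit between the ends of every closing edge, fractionally and through earlier edges, with total load $O(\log^2m)$ on each edge. Choose one path for each unit independently at random, as in Raghavan and Thompson [1987]. By the Chernoff bound, all loads remain $O(\log^2m)$ with probability at least 1/2. ■

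A *rounding* of a real circulation is an integral circulation obtained by rounding each value up or down. By flow integrality, every circulation is a convex combination of its roundings.

LEMMA A.2. *Let f be a circulation with values in $[0,1]$ in a loopless digraph with $m\ge2$ arcs. There are 0/1 circulations $f_1,f_2,\dots$, each equal to f on the arcs where f is integral, such that*
$$\Big\|\sum_{s\le t}f_s-tf\Big\|_\infty=O(\log^3m)\qquad\text{for all }t.$$
*For rational f, after preprocessing in expected polynomial time, $f_t$ can be computed in time polynomial in the input size and $\log t$.*

PROOF. We may assume that f is not integral. Let B be a power of two with $Cm\le B<2Cm$, where $C\ge4$ is a sufficiently large constant. Put an arc a in *class* $i\ge1$ if
$$B^{-i}<\min\{f(a),1-f(a)\}\le B^{1-i}.$$
Arcs on which f is integral have no class.

A random rounding with mean f misses the nearest integer on an arc of class at least 2 with probability at most $1/B<1/m$. So some rounding $f^0$ takes the nearest integer on all these arcs. Then $|f(a)-f^0(a)|\le B^{1-i}$ on class i, for every $i\ge1$.

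*Separating the scales.* Order the arcs that have a class by increasing class, and apply Lemma A.1 to them, ignoring directions. Let $U_i$ be the union of the cycles $C_a$ with a in class i. It contains only arcs of class at most i, and each arc lies in $O(\log^2m)$ of the sets $U_i$. We claim that
$$f-f^0=\sum_ig_i,\qquad \|g_i\|_\infty\le2mB^{1-i}, \tag{7}$$
where $g_i$ is a circulation, possibly with negative values, supported on $U_i$.

We define the $g_i$ from the largest class downwards. Suppose that the remainder $\tilde f=f-f^0-\sum_{j>i}g_j$ is supported on the classes up to i. On class i its absolute value is at most $B^{1-i}+4mB^{-i}\le2B^{1-i}$.

The signed cycles $C_a$ with a of class at most i form a basis for the circulations on these classes. Expand $\tilde f$ in this basis and keep the terms with a in class i. The result is supported on $U_i$ and agrees with $\tilde f$ on class i. Decompose it into cycle flows that agree with it in sign, and let $g_i$ be the sum of those that meet class i. Then $g_i$ agrees with $\tilde f$ on class i, and the total value of its cycle flows is at most $2mB^{1-i}$. The new remainder is supported on the classes below i. This proves (7).

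*The construction.* Put $W_i=B^{i+1}$, and let $i^*$ be the largest class. Let W run through the powers of two from $W_{i^*}$ down to 1. For each W we define integral circulations $\Phi_W(t)$, at all multiples $t\ge0$ of W, in two steps.

—*Refinement.* At multiples of 2W, copy $\Phi_{2W}$. At each odd multiple of W, take a rounding of the average of the two neighboring values. For $W=W_{i^*}$, start with zero instead.

—*Addition.* If $W=W_i$ for some $i\ge1$, add a rounding of $tg_i$ at each t.

Let $G_W=\sum_{i:W_i\ge W}g_i$. The *error* of an arc a is the supremum over these t of $|\Phi_W(t)(a)-tG_W(a)|$.

*Bounding the error.* Fix an arc a. Only $O(\log^2m)$ additions affect it, and each raises its error by at most 1. Before the first of them, all its values are zero.

Suppose that the error is at most $B/2$ just after such an addition, with $W=W_i$. By (7), $|G_W(a)|\le B^{2-i}$. So consecutive values on a differ by at most $B^3+B\le2B^3$.

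Consider the refinements up to the next addition that affects a. Each of the first $1+3\log B$ of them moves the piecewise linear interpolant of the values by at most 1/2. After these, consecutive values differ by at most 1. Every later value lies between its two neighbors, so all later refinements together move the interpolant by at most 1.

Each relevant addition, together with the refinements that follow it, thus adds $O(\log B)$ to the error. The total is $O(\log^2m\log B)$. For large enough C this is at most $B/2$, which justifies the supposition by induction. The error is therefore always $O(\log^3m)$.

*Feasibility.* Put $\Psi_W(t)=tf^0+\Phi_W(t)$, and let a be in class i. At $W=W_i$ we have $G_W(a)=f(a)-f^0(a)$, because $g_j(a)=0$ for $j<i$. The increments of $\Psi_W$ on a are therefore within B of $Wf(a)$. Since $W\min\{f(a),1-f(a)\}>B$, they are integers in $[0,W]$.

Later additions do not affect a. A refinement splits an integer increment in $[0,2W]$ into two integers in $[0,W]$. Hence $f_t=\Psi_1(t)-\Psi_1(t-1)$ takes the values 0 and 1 on a. On an arc with no class, Φ is always zero and $f_t$ equals f. Since $\Psi_1(0)=0$ and $G_1=f-f^0$, the error bound is the bound claimed.

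Finally, fix a deterministic rounding rule. The preprocessing computes $f^0$, the cycles, and the $g_i$. To compute $f_t$ we need only two consecutive values of $\Phi_W$ for each W, and the number of values of W is polynomial in the input size. ■
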